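# A matching formula for the probe complexity of Personalized PageRank estimation on undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized PageRank (PPR) scores a target node from the viewpoint of a source node. On large graphs it is estimated by probing adjacency lists, and some estimators become cheaper when the sources and targets are clustered. We ask how many probes are necessary on a given undirected graph, for a given list of source/target pairs.

We answer this for unweighted graphs, with constant stopping probability and constant relative error above a threshold $\delta$. For one pair, the answer is a truncated inner product of two sorted PPR vectors, up to constant factors and an additive constant. A version of our estimator achieves this in running time, up to two logarithmic factors. For many pairs, the answer is the value of a maximum-weight matching, up to a logarithmic factor, when each output is also charged one unit. The lower bounds apply to algorithms tailored to the instance, provided they are correct on all multigraphs with the given degrees, or on all simple graphs without knowing the number of nodes $n$. For one pair they extend, losing a factor $O(\log^3(n/\delta))$, to simple graphs with $n$ known and maximum degree at most $n/4$.

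## 1 Introduction

Friendship, co-authorship and road networks are naturally undirected. A standard measure of proximity in such networks is Personalized PageRank. The score $\pi_s(t)$ is the probability that a random walk from $s$, with geometric length, ends at $t$. Applications usually need these scores for a modest set of pairs, in a graph too large to read.

Vial and Subramanian [17] studied how the cost of this task depends on the position of the pairs in the graph. Their estimator runs dynamic programming (DP) around each source and each target, and links the two regions by random walks shared among sources. They showed that its cost is governed by quantities measuring clustering, and found empirically that these track conductance. This describes one algorithm. It leaves open which feature of an instance makes estimation easy or hard for *every* algorithm.

We settle this question for the number of probes on undirected graphs. The answer is not inherited from the directed case. Walks on an undirected graph can be sampled from either end, and a good choice of end can differ between parts of a single instance.

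**Our contributions.** Throughout, graphs are unweighted, and the stopping probability, relative error and failure probability are constants.

1. In Section 4, we give a single pair estimator, `Rank-PPR`. It sorts the two DP residuals and samples each connection from the end that comes earlier in sorted order. It makes $O(1+\mathcal C)$ expected probes, where
$$\mathcal C=\sum_i\min\{1,a_ib_i/\theta\}.$$
Here $a_i$ and $b_i$ are the sorted, degree-normalized PPR values of $s$ and $t$, and $\theta$ is the required accuracy scale. A version runs in this time up to logarithmic factors.

2. In Section 5, we give a many pair estimator, `Pool-PPR`, in which one pool of walks serves all pairs. Apart from reading the degrees of the sources and targets, its probe count is at most a logarithmic factor times the value $\mathcal M$ of a maximum-weight matching. This holds for every order of the pairs. We make no optimality claim for its running time.

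3. In Section 6, we prove that $\mathcal C$ and $\mathcal M$ are lower bounds on every instance, up to constant factors and an additive term at most proportional to the number of pairs. This holds for multigraphs with known degrees, and for simple graphs with $n$ unknown. For one pair, we also treat simple graphs with $n$ known and maximum degree at most $n/4$, with a polylogarithmic loss.

4. In Section 7, we bound $\mathcal M$ in terms of conductance on regular graphs. We also exhibit undirected instances where `Rank-PPR` makes $O(\log n)$ probes, while every algorithm that is correct on all directed graphs, with $n$ unknown, needs $\Omega(n^{1/3})$.

Sections 2 and 3 contain preliminaries and related work, and Section 8 concludes. Proofs are in the appendices.

## 2 Preliminaries

Let $G=(V,E)$ be an undirected multigraph with $n$ nodes, $m$ edges and no isolated nodes. Each edge consists of two *half-edges*, which are its entries in the adjacency lists. Let $H$ be the set of all $2m$ half-edges, and let $\bar h$ be the other half of $h$. A function on nodes is evaluated at a half-edge by evaluating it at that half-edge's node. We write $d(v)$ for the degree, $D$ for the diagonal degree matrix and $A$ for the adjacency matrix. Loops count twice.

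Fix $\alpha\in(0,1)$ and let $\beta=1-\alpha$. At each step, a random walk stops with probability $\alpha$ and otherwise leaves along a uniform half-edge. Then $\pi_s(t)$ is the probability that a walk from $s$ stops at $t$. We work with
$$\phi_s(t)=\frac{\pi_s(t)}{d(t)}=\alpha\,(D-\beta A)^{-1}(s,t),$$
which is symmetric in $s$ and $t$. Equivalently, $\phi_s(t)$ is the total weight of the walks from $s$ to $t$, where a walk through $v_0,\dots,v_k$ has weight $\alpha\beta^k/\prod_{i=0}^k d(v_i)$. We will use
$$\sum_{h\in H}\phi_s(h)=1,\qquad \phi_s(u)\phi_t(u)\le\phi_s(t),\qquad \beta\sum_uA(v,u)\phi_s(u)\le d(v)\phi_s(v).\tag{1}$$
The second relation follows from $\pi_s(t)\ge \mathbb P[\text{the walk visits }u]\,\pi_u(t)\ge\pi_s(u)\pi_u(t)$. The third follows from $(D-\beta A)\phi_s\ge0$.

A *probe* returns either $d(v)$ or the node at the far end of the $i$-th half-edge of $v$. Adjacency lists are in arbitrary order. Our algorithms probe only input nodes and nodes returned by earlier probes, and they do not know $n$ or $m$.

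The input is a threshold $\delta\in(0,1]$ and a list $\mathcal P$ of $K$ pairs, with set of sources $S$ and set of targets $T$. An estimate for $(s,t)$ is *accurate* if
$$|\hat\pi_s(t)-\pi_s(t)|\le\epsilon\max\{\pi_s(t),\delta\}.$$
This is the same as estimating $\phi_s(t)$ to within $\epsilon\theta_{st}$, where
$$\theta_{st}=\max\{\phi_s(t),\ \delta/d(t)\}\le 1.$$
We drop the subscript when the pair is clear. We fix $\epsilon\in(0,1/2]$ and $p_{\rm fail}\in(0,1/3]$. Hidden constants depend only on $\alpha$, $\epsilon$ and $p_{\rm fail}$. Running times assume unit-cost arithmetic and random sampling.

## 3 Related Work

Earlier results fall into three groups, according to what their guarantees depend on.

The first group bounds cost by size parameters. `Bidirectional-PPR` [10] combines DP at the target with walks from the source. An undirected variant [9] uses the push operation of [1] and costs $O(\sqrt{d(t)/\delta})$. Tight worst-case and average-case bounds are known for directed graphs [4] and undirected graphs [3]. Cui, Wei and Yang [6] give tight undirected bounds in terms of $d(s)$, $d(t)$, $m$, $\delta$ and $\alpha$.

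The second group bounds the cost of a particular algorithm by the structure of the instance. Vial and Subramanian [17] use DP at both ends and share walks by taking a maximum over sources. Their walk count is governed by $\|\Sigma\|_{\infty,1}=\sum_v\max_s\sigma_s(v)$, where $\sigma_s$ is the normalized residual of $s$. We build on both ideas.

The third group concerns instance optimality. Thorup and Wang [15] prove it, up to polylogarithmic factors, for global PageRank on a large class of directed graphs. The closest work is that of Bertram, Jensen, Thorup, Wang and Yan [5], on a single PPR value in a directed graph. They obtain instance-optimal time up to polylogarithmic factors when $n$ is unknown or the graph is sparse. They also show that general instance optimality is impossible for denser graphs when $n$ is known. In these works the competing algorithms must be correct on directed graphs, so they cannot rely on symmetry. Proposition 1 below shows that this can make an exponential difference.

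Several of our tools have a history:

- Sorting degree-normalized probabilities is the device of Lovász and Simonovits [11].
- Combining samples drawn from both ends of a path is a form of multiple importance sampling [16].
- Alternating between two searches underlies the instance optimality of bidirectional Dijkstra [7].
- The rule for raising levels in Section 5 is the greedy covering rule of [2, 8]. The labelled pool of walks is modelled on random interlacements [14].
- The lower bounds follow the block sensitivity method [12]. Modifying rarely visited nodes when $n$ is known is an idea from [15].

## 4 Single node pair estimation

A *residual pair* for $s$ consists of nonnegative vectors $(p,x)$ with
$$\phi_s=p+\sum_ud(u)x(u)\phi_u.\tag{2}$$
Since $d(u)\phi_u(u)\ge\alpha$, every residual pair satisfies $x\le\phi_s/\alpha$. The initial pair is $(0,e_s/d(s))$. We improve it in one of two ways.

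- **Push** [1]. To push at $u$, let $c=x(u)$ and set $x(u)=0$. Then add $\alpha c$ to $p(u)$, and add $\beta cA(u,v)/d(v)$ to each $x(v)$. This preserves (2), because $d(u)\phi_u=\alpha e_u+\beta\sum_vA(u,v)\phi_v$.

- **Exact elimination of a set $O$.** Let $d(v)p^{s,O}(v)$ be the probability that the walk from $s$ stops at $v$ without visiting $V\setminus O$. Let $d(u)x^{s,O}(u)$ be the probability that it visits $V\setminus O$, and does so first at $u$. The Markov property gives (2). These vectors can be computed from the lists of the nodes of $O$ and the degrees of $s$ and of their neighbors.

By definition, $x^{s,O}\le1$, it vanishes on $O$, and
$$O\subseteq O',\ u\notin O'\quad\Longrightarrow\quad x^{s,O}(u)\le x^{s,O'}(u).\tag{3}$$

Given residual pairs $(p,x)$ for $s$ and $(p',y)$ for $t$, two applications of (2) give the undirected form of the decomposition in [17]:
$$\phi_s(t)=\phi_0+x^{\mathsf T}Wy,\qquad \phi_0=p(t)+\sum_ud(u)x(u)p'(u),\qquad W(u,v)=d(u)\pi_u(v).\tag{4}$$
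Only $x^{\mathsf T}Wy$ is unknown. The matrix $W$ is symmetric, so its $(u,v)$ entry can be sampled by walking from $u$ or from $v$.

List the half-edges in decreasing order of $x$, keeping those of each node together. Let $x_1\ge x_2\ge\cdots$ be the values, and let $i(u)$ be the last position belonging to $u$. Define $y_i$ and $i'(v)$ from $y$ in the same way, and put $z_i=x_iy_i$.

> **Algorithm 1: `Rank-MCMC`$(x,y,\tau)$**
>
> 1. From each $u$, sample Poisson$(\tau d(u)z_{i(u)})$ walks. If such a walk ends at $v$ and $i(u)\le i'(v)$, accept it with probability $x(u)y(v)/z_{i(u)}$.
> 2. From each $v$, sample Poisson$(\tau d(v)z_{i'(v)})$ walks. If such a walk ends at $u$ and $i(u)>i'(v)$, accept it with probability $x(u)y(v)/z_{i'(v)}$.
> 3. Return the number of accepted walks.

**Lemma 1.** *The output of Algorithm 1 is Poisson with mean $\tau x^{\mathsf T}Wy$. The expected number of walks is at most $2\tau\sum_ix_iy_i$.*

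*Proof.* See Appendix A.

Walking only from the source side, as in [17], takes $\tau y_1\sum_ix_i$ walks. Lemma 1 replaces this Hölder bound on $x^{\mathsf T}Wy$ by the rearrangement bound, which can be far smaller.

It remains to decide how much DP to perform. Algorithm 2 halves a guess $\eta$ for $\theta$ and maintains the set $O$ of nodes whose lists have been fully read. Its *exact version* replaces both residual pairs by their exact eliminations whenever $O$ grows. Its *push version* uses only pushes.

> **Algorithm 2: `Rank-PPR`$(s,t,\delta)$**
>
> Set $L=\lceil8/(\epsilon^2p_{\rm fail})\rceil$ and $O=\emptyset$, and start from the initial residual pairs. For $\eta=1,\frac12,\frac14,\dots$:
>
> 1. While $\|x\|_\infty\|y\|_\infty>\eta$, let $u$ maximize $x$ and let $v$ maximize $y$.
>    - If $u\in O$, push $(p,x)$ at $u$. Otherwise, if $v\in O$, push $(p',y)$ at $v$. (In the exact version neither case occurs.)
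>    - If $u,v\notin O$, read the next unread entry of each list (one entry if $u=v$), and probe the degrees of the nodes found. Add to $O$ any node whose list is now fully read.
> 2. Let $\hat\phi=\phi_0+(\eta/L)\cdot$`Rank-MCMC`$(x,y,L/\eta)$.
> 3. If $\hat\phi\ge\eta$ or $\eta\le\delta/d(t)$, return $d(t)\hat\phi$.

Ties are broken by node name. Entries seen by random walks are not marked as read, so step 1 is deterministic.

Let $a_1\ge\dots\ge a_{2m}$ be the values of $\phi_s$ on $H$, and let $b_1\ge\dots\ge b_{2m}$ be those of $\phi_t$. Define
$$\mathcal C(\eta)=\sum_{i=1}^{2m}\min\{1,a_ib_i/\eta\},\qquad \mathcal C=\mathcal C(\theta).$$

**Theorem 1.** *On every multigraph, both versions of Algorithm 2 are accurate with probability at least $1-p_{\rm fail}$. The exact version makes $O(1+\mathcal C)$ probes in expectation. The push version runs in expected time*
$$O\big((1+\mathcal C)\log(2+\mathcal C)\log(2/\theta)\big).$$

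*Proof.* See Appendix A.

Since $a_i,b_i\le1/i$, $a_1\le1/d(s)$ and $b_1\le1/d(t)$, we have
$$\mathcal C\le\min\Big\{2m,\ \frac{2}{\sqrt\theta},\ \frac{1}{\theta\max\{d(s),d(t)\}}\Big\}.$$
Theorem 1 therefore recovers the probe bounds of [6, 9] for constant $\alpha$.

## 5 Many node pair estimation

### 5.1 The matching

For $u,v\in V$, define
$$w(u,v)=\min\Big\{1,\ \max_{(s,t)\in\mathcal P}\frac{\phi_s(u)\phi_t(v)}{\theta_{st}}\Big\}.$$
Informally, $w(u,v)$ measures how much an unseen edge between $u$ and $v$ could change the most affected answer. Our complexity measure is
$$\mathcal M=\max_\rho\sum_{h\in H}w\big(h,\rho(h)\big),$$
where $\rho$ ranges over the permutations of $H$. This is the value of a maximum-weight matching between two copies of $H$.

Like $\|\Sigma\|_{\infty,1}$, it is a sum of maxima, so pairs that depend on the same part of the graph are charged once. It also couples the sources with the targets, and it does not refer to any algorithm. For one pair, $\mathcal C\le\mathcal M\le2\mathcal C$. The lower bound comes from matching in sorted order, and the upper bound from $a_ib_j\le\max\{a_ib_i,a_jb_j\}$.

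### 5.2 A shared pool of walks

Set
$$\ell=1+\Big\lceil\log_2\max_{t\in T}\frac{d(t)}{\delta}\Big\rceil,\qquad L=\Big\lceil\frac{24}{\epsilon^{2}}\ln\frac{2K\ell^2}{p_{\rm fail}}\Big\rceil.$$
Let $\mathcal N$ be a Poisson process on $V\times V\times[0,1]$ with intensity $LW(u,v)\,dz$. The algorithm keeps a *level* $q(v)\in[0,1]$ for each node, initially zero. The *pool* consists of the points $(u,v,z)\in\mathcal N$ with $z\le\max\{q(u),q(v)\}$.

The pool is generated on demand. When $q(u)$ rises from $z_0$ to $z_1$, we draw two independent batches of Poisson$(Ld(u)(z_1-z_0))$ walks from $u$. Each walk receives a uniform label $z\in(z_0,z_1]$. A walk ending at $v$ produces the point $(u,v,z)$ in the first batch and $(v,u,z)$ in the second. We discard it if $v\ne u$ and $z\le q(v)$, or if $v=u$ and it belongs to the second batch. Because $W$ is symmetric, this samples exactly the newly exposed part of $\mathcal N$.

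Levels depend on earlier estimates, and hence on $\mathcal N$. To control this dependence, we compute estimates only from a small family of residuals that is fixed in advance. For $\xi>0$, define $O_s(\xi)$ as follows. Start from $O'=\emptyset$, and repeatedly add the first node $u$ with $x^{s,O'}(u)>\xi$, until none remains. By (3) and induction,
$$\|x^{s,O}\|_\infty\le\xi\quad\Longrightarrow\quad O_s(\xi)\subseteq O.\tag{5}$$

> **Algorithm 3: `Pool-PPR`$(\mathcal P,\delta)$**
>
> Throughout, $O=\{v:q(v)=1\}$. When a node enters $O$, read its list and the degrees of its neighbors.
>
> For each $(s,t)\in\mathcal P$ in turn, write $x=x^{s,O}$ and $y=x^{t,O}$ for the current $O$. For $\eta=1,\frac12,\frac14,\dots$:
>
> 1. While some $u,v$ satisfy $\max\{q(u),q(v)\}<\lambda:=\min\{1,x(u)y(v)/\eta\}$, increase $d(u)q(u)$ and $d(v)q(v)$ at equal rates until one of the levels reaches $\lambda$. (If $u=v$, there is only one level.) Then update the pool, one node at a time, and update $O$.
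> 2. Let $\xi$ be the least power of two that is at least $\max\{\|x\|_\infty,\eta\}$, and let $\zeta=2\eta/\xi$. Eliminate $O_s(\xi)$ for $s$ and $O_t(\zeta)$ for $t$. Call the residuals $\tilde x,\tilde y$, and let $\phi_0$ be the corresponding term of (4).
> 3. Let $Z$ be the number of pool points with $z\le\tilde x(u)\tilde y(v)/(2\eta)$. Set $\hat\phi=\phi_0+2\eta Z/L$.
> 4. If $\hat\phi\ge\eta$ or $\eta\le\delta/d(t)$, output $d(t)\hat\phi$ and go to the next pair.

**Theorem 2.** *On every multigraph, and for every order of $\mathcal P$, all estimates of Algorithm 3 are simultaneously accurate with probability at least $1-p_{\rm fail}$. The expected number of probes is*
$$O\big(|S|+|T|+\mathcal M\log(2K\ell)\big).$$

*Proof.* See Appendix B.

Vial and Subramanian ask how the targets should be ordered when work is reused. Theorems 2 and 3 show that, for probes on undirected graphs, there is a reuse scheme for which every order is nearly optimal.

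## 6 Lower bounds

Call an algorithm *correct* on a class of graphs if, on every graph of the class, each of its estimates is accurate with probability at least $2/3$. It may be designed with the instance $(G,\mathcal P,\delta)$ in mind. We consider three settings.

- **(M)** The algorithm is given $V$ and all degrees, and may probe any node. It is correct on all multigraphs with these degrees.
- **(U)** The algorithm does not know $n$, and probes only input nodes and nodes it has been shown. It is correct on all simple graphs.
- **(N)** The algorithm is given $V$, and may probe any node. It is correct on all simple graphs on $V$.

Algorithms 2 and 3 qualify in all three settings.

**Theorem 3.** *Consider a correct algorithm in setting (M), or in setting (U) with $G$ simple. If it makes $Q$ expected probes on $(G,\mathcal P,\delta)$, then*
$$\mathcal M=O\Big(Q+\min\big\{K,\ (|S|+|T|)\log(2m/\delta)\big\}\Big).$$
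*In particular, for a single pair, $\mathcal C=O(Q+1)$.*

*Proof.* See Appendix C.

In these settings, the exact version of `Rank-PPR` thus makes $O(Q+1)$ probes, and `Pool-PPR` makes $O((Q+K)\log(2K\ell))$. When $\mathcal P=S\times T$, the second term in the minimum avoids an additive loss of $|S||T|$.

The proof rewires edges, which requires either parallel edges or new nodes. Setting (N) permits neither, and needs a further argument.

**Theorem 4.** *Let $G$ be simple with maximum degree at most $n/4$. If a correct single pair algorithm in setting (N) makes $Q$ expected probes on $(G,s,t,\delta)$, then*
$$\mathcal C=O\big((Q+1)\log^3(n/\delta)\big).$$

*Proof.* See Appendix D.

Theorem 4 allows $\Theta(n^2)$ edges. In particular, it covers instances so hard that a competitor can afford to read every degree. For those, we show that most rewirings keep the graph simple, since otherwise $\pi_s(t)$ would be larger than it is.

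## 7 Applications

We first relate $\mathcal M$ to conductance. On a $d$-regular graph, let $\Phi(S)$ be the number of edges leaving $S$, divided by $d|S|$.

**Corollary 1.** *If $G$ is $d$-regular and $\mathcal P=S\times T$, then*
$$\mathcal M\le d(|S|+|T|)+\frac1\alpha\sqrt{\Phi(S)\Phi(T)\,|S||T|\,d/\delta}.$$

*Proof.* See Appendix E.

Balancing separate DP for each target against separate walks for each source gives the bound $\sqrt{|S||T|d/\delta}$. Corollary 1 multiplies this term by the geometric mean of the two conductances. This supports the trend observed in [17].

Next we show that optimality among directed estimators is a much weaker guarantee.

**Proposition 1.** *There are undirected forests on $n$ nodes, with $n$ arbitrarily large and $\delta=\Theta(1/n)$, containing a pair $(s,t)$ with $\mathcal C=O(\log n)$ and the following property. Every algorithm that probes in-lists and out-lists, does not know $n$, and is correct on all directed graphs makes $\Omega(n^{1/3})$ expected probes on $(s,t)$. The same holds on $(t,s)$.*

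*Proof.* See Appendix E.

## 8 Conclusions

We showed that, in the settings above, the number of probes needed to estimate PPR on an undirected graph is determined by a matching between the regions that the sources and targets reach. Clustering helps to the extent that it lowers the value of this matching. We did not optimize the dependence on $\alpha$ and $\epsilon$. Weighted graphs, many pairs in setting (N), and the optimal running time for many pairs remain to be treated.

## Appendix A: Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** If $i(u)\le i'(v)$, then $x(u)y(v)=x_{i(u)}y_{i'(v)}\le z_{i(u)}$. So the acceptance probability in step 1 is at most one, and likewise in step 2. Each ordered pair $(u,v)$ is handled by exactly one step. By Poisson thinning and $d(u)\pi_u(v)=d(v)\pi_v(u)$, the accepted counts are independent Poisson variables with means $\tau x(u)W(u,v)y(v)$. Finally, $z_i$ is nonincreasing, so $\sum_ud(u)z_{i(u)}\le\sum_iz_i$, and likewise for $i'$. ∎

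We now prove Theorem 1. Let round $j$ be the round with $\eta_j=2^{-j}$. For the analysis, imagine that all rounds are performed, using independent walks.

**Accuracy.** By (4) and Lemma 1, $\hat\phi$ has mean $\phi_s(t)$ and variance at most $\eta\theta/L$. Stopping at $\eta\ge2\theta$ requires a deviation of at least $\eta/2$. By Chebyshev's inequality this has probability at most $4\theta/(L\eta)$, and these probabilities sum to at most $4/L$.

For $\eta<2\theta$, a deviation above $\epsilon\theta$ has probability at most $\eta/(L\epsilon^2\theta)$. These probabilities sum to at most $4/(L\epsilon^2)$. The total is at most $p_{\rm fail}$.

**Number of rounds.** Let $J$ be the first round with $\eta_J\le\theta/2$. The algorithm continues past a round $j\ge J$ only if $\theta=\phi_s(t)$ and the deviation exceeds $\theta/2$. This has probability at most $2/L\le1/16$. Hence round $J+i$ is reached with probability at most $16^{-i}$, independently of its own walks.

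Also $\mathcal C(\eta_{J+i})\le2^{i+2}\mathcal C$ and $J=O(\log(2/\theta))$. It therefore suffices to prove two claims for each fixed $j$:

- (a) In the exact version, rounds $0,\dots,j$ together use $O(1+\mathcal C(\eta_j))$ expected probes.
- (b) In the push version, round $j$ takes expected time $O((1+\mathcal C(\eta_j))\log(2+\mathcal C(\eta_j)))$.

**Entries read.** Suppose that rounds $0,\dots,j$ contain $r\ge1$ reading steps. Each reads a half-edge $h$ at $u$ and a half-edge $h'$ at $v$, with $\phi_s(h)\phi_t(h')>\alpha^2\eta_j$. The $h$'s of different steps are distinct, as are the $h'$'s.

Put $i=\lceil r/2\rceil$. At most $i-1$ steps have $\phi_s(h)>a_i$, and at most $i-1$ have $\phi_t(h')>b_i$. Some step has neither property, so $a_ib_i>\alpha^2\eta_j$. It follows that
$$r\le2\alpha^{-2}\mathcal C(\eta_j).\tag{6}$$

**Walks.** Let $x^{(j)},y^{(j)}$ be the residuals after step 1 of round $j$, and let $\omega_j=\sum_ix^{(j)}_iy^{(j)}_i/\eta_j$. Round $j$ samples at most $2L\omega_j$ walks in expectation, each using $O(1)$ expected probes. Since $x^{(j)}_iy^{(j)}_i\le\min\{\eta_j,a_ib_i/\alpha^2\}$,
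$$\omega_j\le\alpha^{-2}\mathcal C(\eta_j).\tag{7}$$

**Proof of (a).** Let $k_j$ be the total degree of the nodes that enter $O$ in round $j$. By (3), residuals at all other nodes do not decrease in that round. Thus $x^{(j+1)}_i\ge x^{(j)}_{i+k_{j+1}}$, and the same holds for $y$. Every product $x^{(j)}_iy^{(j)}_i$ is at most $\eta_j$, so
$$\eta_{j+1}\omega_{j+1}\ge\eta_j\omega_j-k_{j+1}\eta_j,\qquad\text{that is,}\qquad \omega_j\le\tfrac12\omega_{j+1}+k_{j+1}.$$
Iterating gives $\sum_{j'\le j}\omega_{j'}\le2\omega_j+2\sum_{j'\le j}k_{j'}$. The last sum is at most $2r$. Now (6) and (7) prove (a).

**Proof of (b).** Let $(p,x)$ and $(p',y)$ be the pairs at the start of the round, and put $X=\|x\|_\infty$ and $Y=\|y\|_\infty$. Then $XY\le2\eta_j$. By (2), any later pair $(\bar p,\bar x)$ for $s$ satisfies
$$\bar p(u)-p(u)+\alpha\bar x(u)\le\sum_v\pi_u(v)x(v)\le X.$$
As $\bar p\ge p$, this gives $\bar x\le X/\alpha$ and $\bar p-p\le X$. Likewise, later residuals for $t$ are at most $Y/\alpha$.

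A push at $u$ for $s$ therefore occurs only when $\bar x(u)>\alpha\eta_j/Y\ge\alpha X/2$. It raises $\bar p(u)$ by at least $\alpha^2X/2$. So each node is pushed at most $2/\alpha^2$ times per side in the round.

By (6), both the total degree of $O$ and the supports of the residuals have size $O(1+\mathcal C(\eta_j))$. We store the residuals in balanced search trees and represent the sorted lists by prefix sums of degrees. Together with (7), this proves (b). ∎

## Appendix B: Proof of Theorem 2

Each increase of a level is determined by the past and exposes a new region of $\mathcal N$. We may therefore analyze the estimates as if $\mathcal N$ had been drawn at the start. Step 1 terminates, because each ordered pair $(u,v)$ is treated at most once while $O$ is unchanged.

**The pool contains the required points.** The residuals $x,y$ vanish on $O$, and levels are below one outside $O$. After step 1 we therefore have
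$$x(u)y(v)/\eta\le\max\{q(u),q(v)\}<1\qquad\text{for all }u,v\notin O.\tag{8}$$
In particular, $\|x\|_\infty\|y\|_\infty<\eta$.

If $\xi=\eta$, then $\zeta=2\ge\|y\|_\infty$. Otherwise $\|x\|_\infty>\xi/2$, and again $\|y\|_\infty\le\zeta$. By (5), both $O_s(\xi)$ and $O_t(\zeta)$ are contained in $O$. Hence step 2 needs no probes.

We claim that $\tilde x(u)\tilde y(v)/(2\eta)\le\max\{q(u),q(v)\}$ for all $u,v$. If $u$ or $v$ lies in $O$, this follows from $\tilde x(u)\tilde y(v)\le\xi\zeta=2\eta$. Otherwise it follows from (3) and (8). So $Z$ counts *all* points of $\mathcal N$ with $z\le\tilde x(u)\tilde y(v)/(2\eta)$.

**Accuracy.** Each pair uses at most $\ell$ values of $\eta$, and each has at most $\ell$ possible values of $\xi$. Every computed $\hat\phi$ thus belongs to a fixed family of at most $K\ell^2$ random variables, indexed by $(s,t,\eta,\xi)$.

By (4), each member has mean $\phi_s(t)$, and its count $Z$ is Poisson with mean at most $L\theta/(2\eta)$. Put $\gamma=p_{\rm fail}/(2K\ell^2)$. The Poisson tail bound $\mathbb P[|Z-\mathbb EZ|\ge c]\le2\exp(-c^2/(2\mathbb EZ+2c))$ gives
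$$\mathbb P\Big[|\hat\phi-\phi_s(t)|\ge\tfrac\epsilon2\max\{\theta,\eta\}\Big]\le2\exp\Big(-\frac{\epsilon^2L\max\{\theta,\eta\}}{24\eta}\Big)\le2\gamma^{\max\{1,\theta/\eta\}}.\tag{9}$$
With probability at least $1-p_{\rm fail}$, no member deviates this much. In that case no pair stops at $\eta\ge2\theta$, and every estimate made at $\eta<2\theta$ is accurate.

**The smallest guess.** Let $R$ be the maximum of $1$ and of $\theta_{st}/\eta$ over all executed rounds. Suppose $R>2^{i+1}$ for some $i\ge1$. Then some pair did not stop in a round with $\theta/\eta>2^i$. This forces $\theta=\phi_s(t)$ and a deviation of at least $\theta/2$. By (9), the probability is at most $2K\ell^2\gamma^{2^i}\le3^{-2^i}$. Hence $\mathbb ER=O(1)$.

**The levels.** Egerváry's theorem [13] states that, for nonnegative weights, the maximum weight of a bipartite matching equals the minimum total of nonnegative node potentials whose sum across each edge is at least its weight. Apply it to the two copies of $H$, and replace each potential by its minimum over the half-edges of the same node. This gives $f,g:V\to[0,\infty)$ with
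$$f(u)+g(v)\ge w(u,v),\qquad \sum_vd(v)\big(f(v)+g(v)\big)\le\mathcal M.$$

Fix an execution and let $q^*=2R\alpha^{-2}(f+g)$. Since $x\le\phi_s/\alpha$ and $y\le\phi_t/\alpha$, every value $\lambda$ in step 1 satisfies
$$\lambda\le R\alpha^{-2}w(u,v)\le\max\{q^*(u),q^*(v)\}.$$
While the levels of $u$ and $v$ rise, both are below $\lambda$. So at least one is below its $q^*$ value. The nonnegative quantity $\sum_vd(v)\max\{q^*(v)-q(v),0\}$ therefore falls at least half as fast as $\sum_vd(v)q(v)$ grows. At termination,
$$\sum_vd(v)q(v)\le2\sum_vd(v)q^*(v)\le4R\alpha^{-2}\mathcal M.$$

Reading the lists of $O$ takes at most $2\sum_vd(v)q(v)$ probes. Conditioning on the past at each increase shows that the expected number of walks is $2L\,\mathbb E\sum_vd(v)q(v)=O(L\mathcal M)$. Each walk uses $O(1)$ expected probes. Adding the degree probes for $S\cup T$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

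Fix $(s,t)\in\mathcal P$. Call $G'$ an *alternative* if the algorithm must be correct on it, $t$ has the same degree as in $G$, and $\phi'_s(t)\ge4\theta$. Here $\phi'$ refers to $G'$ and $\theta$ to $G$.

An accurate answer is at most $\frac32\theta d(t)$ on $G$ and at least $2\theta d(t)$ on $G'$. Running the algorithm on both graphs with the same random bits gives the following fact.

> **(∗)** For each alternative $G'$, with probability at least $1/3$ the run on $G$ makes a probe that is answered differently in $G'$.

For $F\subseteq E$, let $H_F$ be its set of half-edges. Let $\psi_s(v)$ be the weight of the walks from $s$ to $v$ that avoid $F$, computed with the degrees of $G$. Deleting $F$ may cut $s$ off from some half-edges of $H_F$. The next lemma shows that reordering recovers all but a constant factor of this loss.

A *pairing* is a list $(h_i,h_i')$ of pairs of half-edges in which the $h_i$ are distinct and the $h_i'$ are distinct. Its *value* is $\sum_i\phi_s(h_i)\phi_t(h_i')$.

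**Lemma 2.** *There is a doubly substochastic matrix $U$, indexed by $H_F$, such that $\alpha\phi_s=U\psi_s$ on $H_F$ for every $s$. If some pairing within $H_F$ has value $\Gamma$, then some permutation $\rho$ of $H_F$ satisfies*
$$\sum_{h\in H_F}\psi_s(h)\psi_t(\rho(h))\ge\alpha^2\Gamma.$$

*Proof.* Splitting a walk at its first use of $F$ gives
$$\phi_s(h')=\psi_s(h')+\frac\beta\alpha\sum_{h\in H_F}\psi_s(h)\phi_{\bar h}(h').$$
Take $U(h',h)=\alpha\mathbf 1_{h=h'}+\beta\phi_{\bar h}(h')$. By (1) and symmetry, its row and column sums are at most one.

Let $\Pi$ be the partial permutation matrix of the pairing. Then $\alpha^2\Gamma=\psi_s^{\mathsf T}U^{\mathsf T}\Pi U\psi_t$. The matrix $U^{\mathsf T}\Pi U$ is doubly substochastic. By Birkhoff's theorem [13], it is entrywise at most a convex combination of permutation matrices. One of these permutations has the required property. ∎

**Lemma 3.** *Let $\kappa=3\alpha^{-2}(1+16/\beta^3)$, and suppose that some pairing within $H_F$ has value at least $\kappa\theta$. Then, in settings (M) and (U), a correct algorithm probes a half-edge of $H_F$ with probability at least $1/3$.*

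*Proof.* We turn the permutation $\rho$ of Lemma 2 into a perfect matching $\mu$ of $H_F$.

The arcs $h\to\rho(h)$ with $\rho(h)\ne h$ form disjoint cycles, so they split into three matchings. Keep the one for which $\sum\psi_s(h)\psi_t(\rho(h))$ is largest.

Order the fixed points of $\rho$ by the values $\psi_s(h)\psi_t(h)$, say $c_1\ge c_2\ge\cdots$. Match the first with the second, the third with the fourth, and so on. By the inequality of arithmetic and geometric means, the $i$-th couple $\{h,h'\}$ satisfies
$$\psi_s(h)\psi_t(h')+\psi_s(h')\psi_t(h)\ge2c_{2i}\ge c_{2i}+c_{2i+1},$$
where missing terms are zero. Only $c_1$ is lost, and $c_1\le\theta$ by (1).

Match the remaining half-edges arbitrarily. Then
$$\sum_{h\in H_F}\psi_s(h)\psi_t(\mu(h))\ge\tfrac13\alpha^2\kappa\theta-\theta=16\theta/\beta^3.$$

In setting (M), replace $F$ by the edges $\{h,\mu(h)\}$. In setting (U), also subdivide each new edge by two new nodes, so that the graph is simple. All original degrees are preserved. Counting only walks that cross exactly one new connection, and cross it directly, gives in either case
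$$\phi'_s(t)\ge\frac{\beta^3}{4\alpha}\sum_{h\in H_F}\psi_s(h)\psi_t(\mu(h))\ge4\theta.$$
At the original nodes, only probes of $H_F$ have changed. Apply (∗). ∎

Now let $\rho$ attain $\mathcal M$, and write $w_h=w(h,\rho(h))$. Assign each $h$ to a pair $(s,t)\in\mathcal P$ attaining the maximum in the definition of $w_h$.

**The bound with $K$.** For each pair, split the half-edges assigned to it into groups of total weight in $[\kappa,\kappa+1)$, leaving over weight less than $\kappa$. This produces at least $(\mathcal M-\kappa K)/(\kappa+1)$ groups.

Apply Lemma 3 to each group, with $F$ consisting of the edges of $h$ and $\rho(h)$ for $h$ in the group. An edge occurs for at most four groups. So $4Q$ is at least one third of the number of groups, and
$$\mathcal M\le12(\kappa+1)Q+\kappa K.$$

**The bound with $|S|+|T|$.** Let $\nu(h)$ be the probability that $h$ or $\bar h$ is probed, so that $\sum_h\nu(h)\le2Q$. Put $c=1/(7(4\kappa+1))$. Discard every $h$ with $\nu(h)+\nu(\rho(h))\ge cw_h$, and every $h$ with $w_h<1/(2m)$. The discarded weight is at most $4Q/c+1$.

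Consider a remaining $h$, assigned to $(s,t)$. Both $\phi_s(h)$ and $\phi_t(\rho(h))$ lie in $[\delta/(4m^2),1]$. Give $h$ a *left class*, consisting of $s$ and the dyadic interval containing $\phi_s(h)$. Give it a *right class*, consisting of $t$ and the dyadic interval containing $\phi_t(\rho(h))$. There are $O((|S|+|T|)\log(2m/\delta))$ classes.

Let $r=\lceil4\kappa/w_h\rceil$. Suppose that each of the two classes of $h$ has at least $r$ members of weight at most $w_h$. Pair $r$ such members of the left class with the $\rho$-images of $r$ such members of the right class. For the pair $(s,t)$, this pairing has value at least $rw_h\theta_{st}/4\ge\kappa\theta_{st}$. Yet its edges are probed with probability at most $2rcw_h\le2c(4\kappa+1)<1/3$. This contradicts Lemma 3.

We may therefore charge $h$ to one of its classes that has fewer than $4\kappa/w_h$ members of weight at most $w_h$. Considering the heaviest $h$ charged to a class shows that the class receives total weight at most $4\kappa$. Summing over the classes finishes the proof. ∎

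## Appendix D: Proof of Theorem 4

Put $\Lambda=\ln(n/\delta)$. Choose $N\le 2m$ to maximize
$$B=N\min\{1,a_Nb_N/\theta\}.$$
Then $B\le N$ and $Na_Nb_N\ge B\theta$. Moreover $\mathcal C\le\sum_{i\le2m}B/i=O(B\log n)$. The theorem follows from two bounds:

1. $\min\{B,n\}=O((Q+1)\log n)$.
2. If $B\ge C_2n\Lambda$ for a sufficiently large constant $C_2$, then $B=O(Q)$.

Both use an averaged form of (∗). Suppose that a random modification of $G$ is an alternative with probability at least $1/2$, and changes the answer to any fixed probe with probability at most $\gamma$. Then $Q\ge1/(6\gamma)$.

### D.1 First bound: reusing nodes

Let $C$ be a large constant. Put $k=\lceil Cn\ln n/\min\{B,n\}\rceil$ and $\sigma=k/n$. We may assume $\min\{B,n\}\ge8C\ln n$, since otherwise the bound is trivial. Then $n$ is large and $2k\le n-2$.

Choose disjoint uniformly random $k$-sets $X,X'\subseteq V\setminus\{s,t\}$. Independently, sample each edge with probability $\sigma$. Let $F$ consist of the sampled edges and all edges meeting $X\cup X'$.

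A fixed node has at most $0.6k$ neighbors in $X\cup X'$ in expectation, and at most $k/4$ sampled edges in expectation. Both $k$ and $\sigma N$ are at least $C\ln n$. By Chernoff bounds, which also hold for sampling without replacement, the following are true with probability at least $1/2$:

- Every node outside $X\cup X'$ has at most $k$ half-edges in $H_F$.
- $H_F$ contains at least $\sigma N/2$ of the top $N$ half-edges for $\phi_s$, and likewise for $\phi_t$.

If either fails, leave $G$ unchanged. Otherwise $H_F$ contains a pairing of value at least $\sigma B\theta/2\ge\frac12C\theta\ln n$.

Let $\psi_i^s$ and $\psi_i^t$ be the values of $\psi_s$ and $\psi_t$ on $H_F$, in decreasing order. Lemma 2 and the rearrangement inequality give $\sum_i\psi_i^s\psi_i^t\ge\frac12\alpha^2C\theta\ln n$. Since $\sum_{i\le2m}1/i\le3\ln n$, some $i$ satisfies
$$i\,\psi_i^s\psi_i^t\ge\alpha^2C\theta/6.\tag{10}$$
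Both $\psi_s$ and $\psi_t$ vanish on $X\cup X'$, so the top $i$ half-edges of each list lie at other nodes. Choose disjoint sets $H_1,H_2$ of a common size $i'\ge i/3$, one from each top list. This is possible also when $i=1$, because (1) and (10) then force the two top half-edges to differ.

Delete $F$, and select $k'=\min\{i',k\}$ nodes of $X$ as *hubs*. Group $H_1$ by node and deal its half-edges cyclically to the hubs. No node is dealt twice to the same hub, since it has at most $k'$ half-edges in $H_1$. Do the same for $H_2$. Join each node to the hubs it was dealt to, using a single edge if the two deals agree.

Next, at each node outside $X\cup X'$, join the remaining free half-edges to distinct nodes of $X'$. Finally, join any isolated node to another node in $X'$. The resulting graph is simple, and degrees outside $X\cup X'$ are unchanged.

Let $r=\lfloor i'/k'\rfloor\ge i'/(2k')$. Each hub has at least $r$ neighbors from each deal, and degree at most $4r$. Counting walks that visit a hub once and otherwise avoid $X\cup X'$ gives
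$$\phi'_s(t)\ge k'\cdot\frac{\beta^2}{\alpha}\cdot\frac{r^2}{4r}\,\psi_i^s\psi_i^t\ge\frac{\beta^2}{24\alpha}\,i\,\psi_i^s\psi_i^t.$$
By (10), this is at least $4\theta$ for large $C$.

A probe changes only if its node is in $X\cup X'$ or its half-edge is in $H_F$. For a fixed probe this has probability at most $\sigma+4k/(n-2)\le6\sigma$. Hence $Q\ge1/(36\sigma)$, which is the first bound.

### D.2 Second bound: preserving all degrees

Let $N'=\lceil N/2\rceil$. Choose a set $E_s$ of $N'$ edges, each containing one of the top $N$ half-edges for $\phi_s$. For $e\in E_s$, apply the identity $\alpha\phi_s=U\psi_s$ of Lemma 2 with $F=\{e\}$. It shows that $e$ has an end $u_e$ such that the walks from $s$ to $u_e$ avoiding $e$ weigh at least $a:=\alpha a_N$. Call the other end $\bar u_e$. Define $E_t$, the ends $v_f,\bar v_f$, and $b=\alpha b_N$ in the same way.

*Switching* a pair $(e,f)\in E_s\times E_t$ replaces $e$ and $f$ by $u_ev_f$ and $\bar u_e\bar v_f$. Call the pair *close* if some end of $e$ equals, or is adjacent to, some end of $f$.

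We first show that few pairs are close. Separate the edges of $E_s$ at a node $v$ according to whether $u_e=v$ or $\bar u_e=v$. By (1), their number is at most $2n\phi_s(v)/(\beta a)$. The analogous bound holds for $E_t$. Using (1) once more, the number of close pairs is at most
$$\frac{8n^2}{\beta^3ab}\sum_vd(v)\phi_s(v)\phi_t(v).$$
With $P=D^{-1}A$,
$$\sum_vd(v)\phi_s(v)\phi_t(v)=\frac{\alpha^2}{d(t)}\sum_{j\ge0}(j+1)\beta^jP^j(s,t)=O(\Lambda\theta).$$
Indeed, the terms up to a suitable $j=O(\Lambda)$ contribute $O(\Lambda\phi_s(t))$, and the rest contribute at most $\delta/n\le\theta$. Since $\theta/(ab)\le N/(\alpha^2B)$ and $N\ge B$, the fraction of close pairs is $O(n^2\Lambda/B^2)$.

Let $C_1=128/(\alpha\beta)$ and $r=\lceil C_1N/B\rceil$, so that $r/N'=O(1/B)$. Draw $r$ independent uniform pairs $(e_i,f_i)\in E_s\times E_t$. Call $i$ *good* if all of the following hold:

- (i) The pair $(e_i,f_i)$ is not close.
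- (ii) No other drawn pair contains $e_i$ or $f_i$, or would insert an edge that $(e_i,f_i)$ would insert.
- (iii) The walks from $s$ to $u_{e_i}$ avoiding all drawn edges weigh at least $a/4$. Those from $t$ to $v_{f_i}$ weigh at least $b/4$.

We have bounded the probability that (i) fails.

For (ii), a drawn pair contains a specified edge with probability at most $2/N'$. It inserts a specified edge with probability at most $2(n/N')^2$. So (ii) fails with probability $O(1/B+n^2/B^2)$.

For (iii), note that $B\ge1$ implies $a,b\ge\alpha\delta/n^3$. Hence the walks to $u_{e_i}$ that avoid $e_i$ and have length $O(\Lambda)$ already weigh at least $a/2$. Given $e_i$, each such walk meets another drawn edge with probability $O(r\Lambda/N')=O(\Lambda/B)$. By Markov's inequality, more than half of their weight is lost with probability $O(\Lambda/B)$. The same holds for $t$.

For large $C_2$, each index is thus good with probability at least $3/4$. So with probability at least $1/2$, at least $r/2$ indices are good. Switch all the good pairs. By (i) and (ii), the graph remains simple and keeps all its degrees. When at least $r/2$ indices are good, (iii) gives
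$$\phi'_s(t)\ge\frac\beta\alpha\cdot\frac r2\cdot\frac{ab}{16}\ge\frac{\alpha\beta C_1}{32}\,\theta=4\theta.$$
A fixed probe changes with probability at most $2r/N'=O(1/B)$. Hence $B=O(Q)$. ∎

## Appendix E: Proofs for Section 7

**Proof of Corollary 1.** Write $\phi_S=\max_{s\in S}\phi_s$. For $v\notin S$, split each walk from $s\in S$ to $v$ at its last exit from $S$. Since $\phi_s\le1/d$,
$$\phi_S(v)\le\frac{1}{\alpha d}\sum_{u\in S,\ u'\notin S}A(u,u')\phi_{u'}(v).$$
By (1), the sum of $\phi_S$ over the half-edges outside $S$ is therefore at most $\Phi(S)|S|/\alpha$. The same holds for $T$.

For any permutation $\rho$, the terms with $h$ at a node of $S$, or $\rho(h)$ at a node of $T$, contribute at most $d(|S|+|T|)$. Since $\min\{1,z\}\le\sqrt z$, every other term is at most $\sqrt{\phi_S(h)\phi_T(\rho(h))\,d/\delta}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Proposition 1.** For a large integer $k$, build a tree as follows. Join $s$ by an edge to a node $g$ with $k^3$ leaves. Join $s$ by a path to a node $g'$ with $k$ leaves.

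If the path has length $j$, the probability that a walk from $s$ reaches $g'$ is at most $\beta^j$. It is at least $\beta/2$ when $j=1$, and increasing $j$ by one multiplies it by at least $\beta/2$. So we may choose $j=O(\log k)$ to make this probability $\Theta(1/k)$. Then $\phi_s=\Theta(k^{-2})$ at $g'$ and its leaves, while $\phi_s\le k^{-3}$ at $g$ and its leaves.

Add a disjoint copy of the tree, with $t$ in place of $s$, and set $\delta=k^{-3}$. Then $n=\Theta(k^3)$, $\theta=k^{-3}/2$ and $a_i=b_i$. Hence
$$\mathcal C=O\big(\log k+k\cdot k^{-4}k^3+k^3\cdot k^{-6}k^3\big)=O(\log k).$$

Now regard each edge as two arcs, and let $C$ be a large integer constant. Choose $Ck^2$ leaves of $g$ in the tree of $s$, and one leaf $l$ of $g'$ in the tree of $t$. Redirect the outgoing arcs of the former leaves to $l$. Fill the vacated positions in the in-list of $g$ with arcs from new nodes.

A walk from $s$ now reaches $l$ with probability $\Omega(C/k)$, and $\pi_l(t)=\Theta(k^{-2})$ is unchanged. For large $C$, the new graph is therefore an alternative. Using disjoint choices of leaves gives $\lfloor k/C\rfloor$ alternatives that change disjoint sets of probes. By (∗), the algorithm makes $\Omega(k)$ expected probes. The instance is symmetric in $s$ and $t$, which gives the last claim. ∎
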